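# Beyond the Information Set: Joint Training Provably Learns Rate-Optimal Induction Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Sheen, Wang and Yang (2024) proved that a two-attention-layer transformer trained on $n$-gram Markov chains forms a generalized induction head. Their analysis trains one block at a time, and the resulting head matches contexts on an "information set" that can omit true parents. We study the same model and loss when all parameters follow gradient flow **simultaneously**. Suppose that the feed-forward layer has degree at least $n$ and that the positional embeddings start with a sufficiently large constant gap. For every nondegenerate prior, we prove that the excess cross-entropy at time $t$ and context length $L$ is $O(1/t+1/L)$. The trained model is within $O(L^{-1/2})$ of the induction head on the **true parent set**. The rate in $t$ is exact, and when the prior has a density no predictor improves the rate in $L$. By contrast, the model delivered by the stage-wise analysis has excess risk $\Omega(L^{-1/4})$, and $\Omega(1)$ on an explicit example. When the outputs of the heads are normalized, our risk bound also holds from i.i.d. Gaussian positional embeddings of any fixed variance, with a number of heads independent of $L$.

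## 1 Introduction

An induction head predicts the next token by finding earlier positions whose history resembles the current one and copying what followed (Elhage et al., 2021; Olsson et al., 2022). Random Markov chains are a standard setting for asking how training produces this mechanism. Each prompt comes from a fresh transition kernel, so the model has to estimate the kernel by in-context learning (ICL).

For chains in which a token has several parents, the strongest training guarantee we know is that of Chen et al. (2024). They train the feed-forward network (FFN), then the relative positional embedding (RPE), and then the second attention layer, each with the other blocks frozen. The FFN commits to a set of lags $\mathcal S^\star$ that maximizes a modified $\chi^2$-mutual information. This set need not contain the parents, and the later stages cannot revise it.

This leaves three questions. **(i)** *Does gradient flow converge when nothing is frozen?* **(ii)** *If so, does it settle on $\mathcal S^\star$, or does it find the true parents and the best statistical rate?* **(iii)** *Must heads be assigned to lags by hand at initialization?*

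**Main Results.** Theorem 3.4 answers (i) and (ii), and Corollary 3.5 answers (iii).

| | Chen et al. (2024) | This paper |
|---|---|---|
| Training | three stages with frozen blocks | one gradient flow |
| Lags that are matched | $\mathcal S^\star$, which may miss parents | all true parents |
| Final excess risk | $\Omega(L^{-1/4})$, and $\Omega(1)$ if a parent is missed | $O(1/L)$, which is optimal |
| Output error | $O(L^{-1/8})$ from the head on $\mathcal S^\star$ | $O(L^{-1/2})$ from the head on the parents |
| Training time | at least of order $L^{5/2}$ | $O(L)$ |
| Initial attention scale | $0<a(0)\le O(L^{-3/2})$ | $0\le a(0)\le1$ |
| Information gap | required | not required |

The lower bounds on the risk in the middle column are proved in Proposition 3.6. Our hypotheses are not uniformly weaker than the earlier ones. We need an FFN of degree at least $n$, a different constant for the initial RPE gap, and, for the sharp rates, a nondegeneracy condition that every prior with a density satisfies. We return to these points in §3.3.

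### 1.1 Related Works

**ICL of Markov Chains.** Edelman et al. (2024) observed that transformers learn in-context $n$-grams through a sequence of plateaus. Varre et al. (2025) showed that lower-order estimators are near-stationary points of the loss. Rajaraman et al. (2024) and Ekbote et al. (2025) constructed shallow transformers for chains of any order, and the latter also analyzed the training of a reduced model on first-order chains. D'Angelo et al. (2026) showed, by construction and experiment, that a finite attention scale interpolates between estimators of different orders.

**Training Dynamics of Induction Heads.** Nichani et al. (2024) analyzed two-stage training when each token has at most one parent. Chen et al. (2024), the closest work to ours, handled several parents. They reported experiments with simultaneous training but proved no guarantee for it. Cheng et al. (2025) recover several parents with a one-layer model and a specially designed objective. Wang et al. (2024) and Musat et al. (2025) study the formation of induction heads on other synthetic tasks, and Musat et al. (2026) identify an invariant manifold for joint training. To our knowledge, no earlier result shows that joint training on the cross-entropy attains the optimal risk for in-context chains with several parents.

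**Techniques.** The model, the conservation of the FFN norm, and the use of logarithmic FFN weights come from Chen et al. (2024). Our identity (7) extends their $\chi^2$ formula for the last stage from indicator scores to arbitrary scores. The inequality it yields resembles the non-uniform Łojasiewicz inequality for softmax policies (Mei et al., 2020), and the potential (8) is a variant of the usual one for multiplicative weights. Phase II adapts the margin monotonicity argument of Lyu and Li (2020). Margin maximization by attention was studied by Tarzanagh et al. (2023).

**Roadmap.** The setting is described in §2 and the results in §3. The main identities and an outline of the argument are in §4. The appendices contain the complete proofs.

**Notation.** We write $[M]=\{1,\dots,M\}$, and $\Delta(\mathcal A)$ is the set of distributions on $\mathcal A$. For a positive vector $y$, let $\langle u,v\rangle_y=\sum_e u(e)v(e)/y(e)$, so that $\chi^2(p\|y)=\langle p-y,p-y\rangle_y$. Unlabeled norms are Euclidean, and a dot denotes a time derivative.

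## 2 Problem Setup: Joint Training on Markov Chains

### 2.1 In-Context Learning and $n$-Gram Markov Chains

**Data.** Tokens are one-hot vectors in $\mathcal X=\{e_1,\dots,e_d\}$, with $d\ge2$. Fix a window size $M\ge2$ and a set $\mathtt{pa}\subseteq[M]$ of $n\ge1$ parent lags. A kernel $\pi:\mathcal X^n\to\Delta(\mathcal X)$ is drawn from a prior $\mathcal P$. The first $\max\mathtt{pa}$ tokens have an arbitrary law that does not depend on $\pi$. Each later token satisfies $x_l\sim\pi(\cdot\mid(x_{l-i})_{i\in\mathtt{pa}})$.

A *window* is an element $X=(X(1),\dots,X(M))$ of $\mathcal X^M$. The window at position $l$ is $X_l=(x_{l-1},\dots,x_{l-M})$, and the query window is $X_{\rm q}=X_{L+1}$. Two windows *match*, written $X\sim Z$, if they agree on $\mathtt{pa}$. Let $\pi_X$ be the law of the token that follows $X$, let $\pi_{\rm q}=\pi_{X_{\rm q}}$, and let $\mu^\pi$ be the stationary law of the chain.

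**Cross-Entropy Loss.** For a model with output $y=y(x_{1:L})\in\Delta(\mathcal X)$, the loss is
$$\mathcal L=-\mathbb E\log\big(y(x_{L+1})+\varepsilon\big),\qquad \varepsilon=L^{-1/2}.$$
Put $\hat y=(y+\varepsilon\mathbf 1)/(1+d\varepsilon)$. Up to an additive term that does not depend on the model, $\mathcal L$ equals the *excess risk*
$$R=\mathbb E\,\mathrm{KL}(\pi_{\rm q}\,\|\,\hat y).\tag{1}$$

### 2.2 A Two-Layer Transformer Model

**The First Attention Layer.** Head $h\in[H]$ has RPE weights $w^h\in\mathbb R^M$ and attention probabilities $\sigma^h=\mathrm{softmax}(w^h)$. It outputs $v^h(X)=\sum_i\sigma^h_iX(i)$. We treat two versions of the induced kernel:
$$k_h(X,Z)=\langle v^h(X),v^h(Z)\rangle\quad(\textit{plain}),\qquad k_h(X,Z)=\frac{\langle v^h(X),v^h(Z)\rangle}{\|v^h(X)\|\,\|v^h(Z)\|}\quad(\textit{normalized}).$$

**Feed-Forward Network with Normalization.** The FFN has a weight $c_S$ for each of the $N$ sets $S\subseteq[H]$ with $|S|\le D$. The inner product of its normalized polynomial features is
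$$s=\sum_Sp_SF_S,\qquad F_S=\prod_{h\in S}k_h,\qquad p_S=\frac{c_S^2}{C_D},\qquad C_D=\sum_Sc_S^2.\tag{2}$$
The functions $k_h$, $F_S$ and $s$ take values in $[0,1]$.

**The Second Attention Layer.** With a scalar weight $a$, the output is
$$y=\frac{\sum_{l=M+1}^Le^{a\,s(X_{\rm q},X_l)}\,x_l}{\sum_{l=M+1}^Le^{a\,s(X_{\rm q},X_l)}}.\tag{3}$$

The plain model is exactly the model $\mathtt{TF}(M,H,d,D)$ of Chen et al. (2024). The normalized model adds the per-head layer normalization used in their supplementary experiments.

## 3 Theoretical Results

### 3.1 Generalized Induction Heads

For a set of lags $T\subseteq[M]$, let $\mathtt{GIH}_T$ be the average of the tokens $x_l$, $M<l\le L$, whose window agrees with $X_{\rm q}$ on $T$. If there is no such token, all of $x_{M+1},\dots,x_L$ are averaged. Stage-wise training leads to $\mathtt{GIH}_{\mathcal S^\star}$, where $\mathcal S^\star$ maximizes
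$$\tilde I_{\chi^2}(T)=\mathbb E_\pi\sum_u\mu^\pi(Z_T=u)^2\;\chi^2\big(\mu^\pi(\cdot\mid Z_T=u)\,\big\|\,\mu^\pi(\cdot)\big)$$
over $|T|\le D$. Here $Z_T$ is the restriction of a window to $T$, and the two distributions in the divergence are laws of the next token. Our target is $\mathtt{GIH}_{\mathtt{pa}}$.

To describe the parameters, let $i_h$ be a lag that maximizes $\sigma^h_i$, and put $\delta_h=1-\sigma^h_{i_h}$. A set of heads $S$ *covers* the parents if $\mathtt{pa}\subseteq\{i_h:h\in S\}$. Define
$$\mathcal E=\sum_Sp_S\,\mathrm{err}(S),\qquad \mathrm{err}(S)=\begin{cases}\max_{h\in S}\delta_h&\text{if $S$ covers the parents,}\\1&\text{otherwise.}\end{cases}$$
A small $\mathcal E$ means that the FFN selects sets of heads that cover every parent, and that each selected head copies a single token.

### 3.2 Convergence Guarantee of Joint Gradient Flow

**Training Paradigm.** All parameters $\Theta=(a,\{c_S\},\{w^h\})$ follow
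$$\dot\Theta=-\nabla\mathcal L(\Theta)=-\nabla R(\Theta).\tag{4}$$

**Initialization Conditions.** Head $h$ has *gap $\Delta w$ at lag $i$* if $w^h_i\ge w^h_j+\Delta w$ for all $j\ne i$.

**Assumption 3.1 (Initialization).** We have $D\ge n$, and the following hold at time $0$.

1. $0\le a\le1$.
2. There is a set $S_0$ of $n$ heads with $c_{S_0}\neq0$ such that, for each $i\in\mathtt{pa}$, one head of $S_0$ has gap $\Delta w$ at $i$.
3. In the plain model, every other head has gap $\Delta w$ at some lag. In the normalized model, the other heads are arbitrary.

No knowledge of $\mathtt{pa}$ is needed to meet these conditions. For instance, take $H=M$, give head $h$ its gap at lag $h$, and make all $c_S$ nonzero. We set
$$B=1+C_D(0)\log\big(1/p_{S_0}(0)\big).$$

**Assumption 3.2 (Markov Chain).**

(a) There is $\gamma>0$ such that almost surely every entry of $\pi$ is at least $\gamma$.

(b) The prior is *nondegenerate*:
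$$\kappa:=\min_X\ \min_{\lambda\in\Delta(\{Z:Z\not\sim X\})}\ \mathbb E_\pi\Big\|\sum_{Z\not\sim X}\lambda_Z\,\mu^\pi(Z)\,(\pi_Z-\pi_X)\Big\|^2>0.$$

Part (a) is also assumed by Chen et al. (2024). Part (b) says that no fixed weighting of the non-matching windows reproduces $\pi_X$ for almost every kernel.

**Proposition 3.3.** *Under (a), part (b) holds if $\mathcal P$ is not singular with respect to Lebesgue measure on kernels. It also holds if the rows of $\pi$ are i.i.d. and not deterministic.*

Throughout the paper, $C\ge1$ denotes a constant that depends only on $(d,M,D,\gamma,\kappa)$. It does not depend on $\kappa$ in statements that assume only (a). A constant $K\ge1$ may also depend on $H$, $C_D(0)$ and $p_{S_0}(0)$. Both may change from line to line, and neither depends on $L$, $t$ or $\Delta w$.

**Theorem 3.4 (Convergence of Joint Gradient Flow).** *Suppose Assumptions 3.1 and 3.2(a) hold. Then the flow (4) has the following properties.*

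**Phase I: Escape from All Plateaus.** *Consider either model, and let $\rho\in(0,1]$. If $\Delta w\ge C+\log(B/\rho^3)$, then there are $T_\rho$ and $L_\rho$, independent of $L$, such that $R(t)\le\rho$ whenever $t\ge T_\rho$ and $L\ge L_\rho$.*

**Phase II: Descent to the Statistical Limit.** *Consider either model, and suppose Assumption 3.2(b) also holds. If $\Delta w\ge C+\log B$ and $L\ge K$, then for all $t\ge K$,*
$$R(t)+\mathbb E\,\|y-\mathtt{GIH}_{\mathtt{pa}}\|_1^2\ \le\ C\Big(\frac Bt+\frac1L\Big).$$

**Phase III: Formation of the Mechanism.** *Consider the plain model, and suppose Assumption 3.2(b) also holds. If $\Delta w\ge K$, then for $K\le t\le L/K$,*
$$\mathcal E(t)\le\frac K{\log t},\qquad \Big|a(t)-\tfrac12\log t\Big|\le K,\qquad \frac1{Kt}\le R(t)\le\frac Kt.$$

The phases describe a single trajectory, and the algorithm does not change between them. In Phase II the required gap depends on $H$ only through $\log B$. This allows the gap to arise by chance.

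**Corollary 3.5 (Random Initialization).** *Suppose Assumption 3.2 holds, $D\ge n$, $a(0)\in[0,1]$, and $c_S(0)=N^{-1/2}$ for all $S$. Let the weights $w^h_i(0)$ be i.i.d. $\mathcal N(0,\varsigma^2)$, and let $\zeta\in(0,1)$. Each of the following holds with probability at least $1-\zeta$.*

1. *In the normalized model, the conclusion of Phase II holds for any $\varsigma>0$ and any $H\ge H_0$.*
2. *In the plain model, the conclusions of Phases II and III hold for any $H\ge M\log(2n/\zeta)$ and any $\varsigma\ge\varsigma_0$.*

*Besides $(d,M,D,\gamma,\kappa,\zeta)$, the threshold $H_0$ depends only on $\varsigma$, and $\varsigma_0$ depends only on $H$.*

**Interpretation of Training Dynamics.** With one-hot heads and $a$ near zero, the growth rates of the FFN weights are ordered by $\tilde I_{\chi^2}$. This is why $\mathcal S^\star$ wins when $a$ is held small. Once $a$ can grow, a feature is rewarded only for what the current prediction fails to explain. The feature that matches the true parents keeps a positive reward as long as the prediction is wrong, so the flow cannot settle on a set that misses a parent.

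### 3.3 Further Discussions

**On Optimality.** The next result gives two lower bounds. The parameters in its second part are those reached at the end of the three-stage analysis of Chen et al. (2024).

**Proposition 3.6.** *Suppose Assumption 3.2 holds and $L$ is sufficiently large.*

1. *If $\mathcal P$ is not singular, then every predictor $\hat y(x_{1:L})$ has $\mathbb E\,\mathrm{KL}(\pi_{\rm q}\|\hat y)\ge c_{\mathcal P}/L$, where $c_{\mathcal P}>0$ does not depend on $L$.*
2. *In the plain model with $H=M$, suppose that $p_{\mathcal S^\star}\ge1-1/L$, $\prod_{h\in\mathcal S^\star}(\sigma^h_h)^2\ge1-1/L$ and $0\le a\le(\log L)/8$. Then $R\ge L^{-1/4}/C$. If $\mathtt{pa}\not\subseteq\mathcal S^\star$, then $R\ge1/C$.*

For a nonsingular prior and $t\ge L$, the excess risk of the jointly trained transformer is therefore within a constant factor of that of the Bayes predictor.

**On the Information Set.** The set $\mathcal S^\star$ can miss a parent even when $D\ge n$.

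**Example 3.7.** Let $d=2$, $M=H=3$, $D=2$ and $\mathtt{pa}=\{1,2\}$, and label the tokens $\pm1$. Let $\mathcal P$ be uniform on a sufficiently small ball around the kernel
$$\pi^\circ(x\mid X)=\tfrac12\Big(1+x\big(\tfrac12X(1)+\tfrac14X(2)\big)\Big).$$
This prior meets the data assumptions of both papers, and $\mathcal S^\star=\{1\}$ with a positive information gap (Appendix B). From the same initialization with a large enough gap, stage-wise training ends with $R=\Omega(1)$, whereas joint training reaches $R=O(1/L)$.

**On the Scope of the Theorem.** Our threshold for $\Delta w$ is independent of $L$, as in Chen et al. (2024), but it may be larger than theirs. Their theorem allows $D<n$, and ours does not. For degenerate priors we prove only Phase I. The sets selected in Phase III may contain lags outside $\mathtt{pa}$, which affects only the constants in the risk. Finally, our parameters converge at a logarithmic rate. This is a property of joint training: by (9) and (14) below, $1/\delta_h$ changes by at most $K\log^2t$ in the range of Phase III.

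## 4 Proof Sketch

The identities in this section are exact and are used in the appendices.

### 4.1 Reduction to Windows

Let $\hat\mu(Z)$ be the fraction of positions $M<l\le L$ with $X_l=Z$. Let $\hat\pi_Z$ be the empirical law of $x_l$ at those positions, smoothed by the map $p\mapsto(p+\varepsilon\mathbf 1)/(1+d\varepsilon)$. If $\hat\mu(Z)=0$, take $\hat\pi_Z$ uniform. Grouping the terms of (3) gives
$$\hat y=\sum_Z\alpha_Z\hat\pi_Z,\qquad \alpha_Z\propto\hat\mu(Z)\,e^{a\,s(X_{\rm q},Z)},\qquad\sum_Z\alpha_Z=1.$$
For a deterministic function $F$ of two windows, define
$$g(F)=\mathbb E\sum_Z\alpha_Z\psi_ZF(X_{\rm q},Z),\qquad \psi_Z=\langle\pi_{\rm q},\hat\pi_Z\rangle_{\hat y}-1=\langle\pi_{\rm q}-\hat y,\ \hat\pi_Z-\hat y\rangle_{\hat y}.$$
Since $\psi_Z\ge-1$ and $\sum_Z\alpha_Z(\psi_Z+1)=1$,
$$\sum_Z\alpha_Z\psi_Z=0,\qquad\sum_Z\alpha_Z|\psi_Z|\le2,\qquad\|g\|:=\sup_{\|F\|_\infty\le1}|g(F)|\le2.\tag{5}$$

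If the logits $as$ move in the direction $F$, then $\hat y$ has derivative $\sum_Z\alpha_ZF(X_{\rm q},Z)(\hat\pi_Z-\hat y)$, so $R$ has derivative $-g(F)$. The flow is therefore
$$\dot a=g(s),\qquad \dot c_S=\frac{2a\,c_S}{C_D}\big(g(F_S)-g(s)\big),\qquad\dot w^h_i=a\,g\Big(\frac{\partial s}{\partial w^h_i}\Big).\tag{6}$$
In particular, $C_D$ is constant and $c_{S_0}$ never vanishes. Since $|\dot a|\le2$ and $|\dot w_i^h|\le C|a|$, the solution exists for all time.

### 4.2 The Parent Feature Dominates the Risk

Let $I(X,Z)=\mathbf 1\{X\sim Z\}$ and $G=g(I)$. Let $\alpha_\sim=\sum_{Z\sim X_{\rm q}}\alpha_Z$ be the attention on matching windows. For all values of the parameters,
$$\sum_{Z\sim X_{\rm q}}\alpha_Z\psi_Z=\alpha_\sim\,\chi^2(\pi_{\rm q}\|\hat y)+\sum_{Z\sim X_{\rm q}}\alpha_Z\langle\pi_{\rm q}-\hat y,\ \hat\pi_Z-\pi_Z\rangle_{\hat y}.\tag{7}$$
The last sum is sampling error, and $\chi^2\ge\mathrm{KL}$. Hence $g(F_{S_0})\approx G\gtrsim R$ while the heads remain sharp.

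The weight $p_{S_0}$ may nevertheless decrease, because other features may earn more. We therefore track
$$\Phi=\frac{C_D}4\log p_{S_0}+\frac{a^2}2,\qquad\text{which by (6) satisfies}\qquad\dot\Phi=a\,g(F_{S_0}).\tag{8}$$
Measure time by $\tau=\int a\,dt$. On a plateau, $\Phi$ grows linearly in $\tau$. However, $\Phi\le a^2/2$, and the finite total decrease of the loss forces $a^2\lesssim\tau^{2/3}$. The plateau thus ends at a bounded value of $\tau$, before the heads can lose their gap.

### 4.3 The Margin Governs the Remaining Dynamics

For $a\ge0$, define the *margin* and two related quantities:
$$m=\min_X\Big[\max_Zs(X,Z)-\max_{Z\not\sim X}s(X,Z)\Big]\in[0,1],$$
$$\omega(X,Z)=e^{a\,(s(X,Z)-\max_{Z'}s(X,Z'))},\qquad\eta=e^{-am}=\max_{X,\;Z\not\sim X}\omega(X,Z).$$
Nondegeneracy gives $R\asymp\eta^2$ until $R$ is of order $1/L$. Once $R$ is small, we show that $a\dot a\approx R\log(1/R)$, wherever the heads are. This yields $\dot R\lesssim-R^2$ and proves Phase II.

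For Phase III, we exhibit a direction in $(c,w)$ along which $R$ decreases at rate $a(1-m)R$. It keeps $a(1-m)$ bounded, and $1-m$ in turn controls $\mathcal E$.

## 5 Conclusion and Future Work

Joint gradient flow trains this transformer to match the true parents and to attain the optimal order of excess risk. Under our assumptions, the loss of parents in the stage-wise limit is caused by freezing the blocks.

We leave open the case $D<n$, small random initialization of the plain model, and priors whose transition probabilities are not bounded below. Our constants can be exponential in $M$. Finding their correct size, and treating stochastic gradient descent on finitely many sequences, are natural next steps.

## References

- Chen, S., Sheen, H., Wang, T. and Yang, Z. (2024). Unveiling induction heads: Provable training dynamics and feature learning in transformers. arXiv:2409.10559.
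- Cheng, Y., Huang, Y., Xiong, Z., Liang, Y. and Tan, V. Y. F. (2025). Transformers provably learn directed acyclic graphs via kernel-guided mutual information. arXiv:2510.25542.
- D'Angelo, F., Yüksel, O. K., Narashiman, S. S. and Flammarion, N. (2026). Induction heads interpolate n-grams. arXiv:2607.02800.
- Edelman, B. L. et al. (2024). The evolution of statistical induction heads: In-context learning Markov chains. arXiv:2402.11004.
- Ekbote, C. et al. (2025). What one cannot, two can: Two-layer transformers provably represent induction heads on any-order Markov chains. arXiv:2508.07208.
- Elhage, N. et al. (2021). A mathematical framework for transformer circuits. *Transformer Circuits Thread*.
- Lyu, K. and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Mei, J., Xiao, C., Szepesvári, C. and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
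- Musat, T. et al. (2025). On the emergence of induction heads for in-context learning. arXiv:2511.01033.
- Musat, T., Pimentel, T., Zucchet, N. and Hofmann, T. (2026). Invariant learning dynamics of transformers in inductive reasoning tasks. arXiv:2607.11875.
- Nichani, E., Damian, A. and Lee, J. D. (2024). How transformers learn causal structure with gradient descent. arXiv:2402.14735.
- Olsson, C. et al. (2022). In-context learning and induction heads. *Transformer Circuits Thread*.
- Rajaraman, N., Bondaschi, M., Ramchandran, K., Gastpar, M. and Makkuva, A. V. (2024). Transformers on Markov data: Constant depth suffices. arXiv:2407.17686.
- Tarzanagh, D. A., Li, Y., Zhang, X. and Oymak, S. (2023). Max-margin token selection in attention mechanism. arXiv:2306.13596.
- Varre, A., Yüce, G. and Flammarion, N. (2025). Learning in-context n-grams with transformers: Sub-n-grams are near-stationary points. arXiv:2508.12837.
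- Wang, M., Yu, R., E, W. and Wu, L. (2024). How transformers get rich: Approximation and dynamics analysis. arXiv:2410.11474.

## Organization of the Appendix

Appendix A proves Theorem 3.4, and Appendix B proves the other statements of §3. Both use the lemmas of Appendix C, whose proofs do not depend on Appendices A and B. We always assume Assumption 3.2(a) and $L\ge C$. The notation $O(\cdot)$ hides a constant $C$.

## A Analysis of the Training Dynamics

Let $\delta$ be the maximum of $\delta_h$, taken over all heads in the plain model and over $h\in S_0$ in the normalized model. Then $\delta(0)\le Me^{-\Delta w}$. As long as $\delta<1/2$, these heads keep their initial lags $i_h$.

### A.1 Analysis for Phase I

**Proof Strategy.** We bound the motion of the heads and of $a$ in terms of $\tau(t)=\int_0^ta$. We then show that $a$ leaves zero, and use $\Phi$ to bound $\tau$.

*Proof of Theorem 3.4, Phase I.* Put $\tau_*=C_*B\rho^{-3}$, where the large constant $C_*$ is fixed below. We find a time $t_1\le T_\rho$ such that
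$$R(t_1)\le\rho,\qquad0\le a(t_1)\le C\tau_*^{1/3},\qquad\Phi(t_1)\ge-B,\qquad\Big|\frac1{\delta_h(t_1)}-\frac1{\delta_h(0)}\Big|\le C\tau_*\ \text{ for all }h.\tag{9}$$
This suffices because $R$ is nonincreasing. We have $\Phi(0)\ge-B$, so if $R(0)\le\rho$ we take $t_1=0$. Otherwise, let
$$t_1=\inf\{t:\ R(t)\le\rho\ \text{ or }\ \tau(t)\ge\tau_*\ \text{ or }\ a(t)<0\}.$$
At every finite $t\le t_1$ we have $R\ge\rho$, $\tau\le\tau_*$ and $a\ge0$. The constants $C$ below do not depend on $C_*$.

**Motion of the Heads.** By Lemma C.3 and (5), each $1/\delta_h$ changes by at most $C\tau_*$ on $[0,t_1]$. We take the constant in the condition on $\Delta w$ so large that $e^{\Delta w}\ge M(C+1)\tau_*$. Then $\delta\le1/\tau_*<1/2$ on $[0,t_1]$.

**Growth of $a$.** We have $\dot R=-\|\nabla R\|^2\le-\dot a^2$, and $R(0)\le C$ by Lemma C.2. Hence $\int\dot a^2\,dt\le C$. By the Cauchy–Schwarz inequality,
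$$a(t)^{3/2}\le1+\frac32\int_0^t\sqrt a\,|\dot a|\le1+C\sqrt{\tau_*}.$$
Thus $a\le C\tau_*^{1/3}$, and $a\delta\le1$ if $C_*$ is large. Lemma C.4 now gives $g(F_{S_0})\ge\rho/C-C/L-C/\tau_*$. For large $C_*$ and $L\ge C/\rho$, it follows that
$$g(F_{S_0})\ge\rho/C_1\quad\text{on }[0,t_1],\tag{10}$$
where $C_1$ does not depend on $C_*$. In particular, $\Phi$ is nondecreasing on this interval.

**Escape from $a=0$.** The inequality $\Phi(t)\ge\Phi(0)$ gives $p_{S_0}(t)\ge p_{S_0}(0)e^{-2a^2/C_D}$. Put $\nu=e^{-2}p_{S_0}(0)\rho/(2C_1)$. Whenever $a\le\min(1,\sqrt{C_D})$, (10) and Lemma C.5 give
$$\dot a=\sum_Sp_S\,g(F_S)\ge2\nu-C\big(a+L^{-1/2}\big).$$
Let $a_*=\min\{1,\sqrt{C_D},\nu/(2C)\}$ and take $L\ge(2C/\nu)^2$. Then $\dot a\ge\nu$ at every $t\le t_1$ with $a(t)\le a_*$. Therefore $a(t)\ge\min(\nu t,a_*)$ on $[0,t_1]$, and $a$ is not negative immediately after $t_1$. Since $\tau\le\tau_*$, we also get
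$$t_1\le T_\rho:=a_*/\nu+\tau_*/a_*.$$

**End of the Plateau.** By (8) and (10),
$$\frac{\rho\,\tau(t_1)}{C_1}\le\Phi(t_1)-\Phi(0)\le\frac{a(t_1)^2}2+B\le\big(CC_*^{2/3}+1\big)B\rho^{-2}.$$
Fix $C_*$ so large that, in addition to the requirements above, $C_*/C_1>CC_*^{2/3}+1$. Then $\tau(t_1)<\tau_*$. The only remaining possibility is $R(t_1)\le\rho$, and (9) follows. ∎

### A.2 Analysis for Phase II

**Proof Strategy.** We show that $a$ grows no faster than $\log(1/R)$. This turns the formula for $\dot a$ into a differential inequality for $R$.

*Proof of Theorem 3.4, Phase II.*

**Calculation of the Dynamics of $a$.** Put $u=\log(1/R)$ and $z=(LR)^{-1/2}$. Consider any parameters with $a\ge0$ and $\Lambda/L\le R\le\rho$, where $\rho\le1/e$ and $\Lambda$ is at least the constant $\Lambda_0$ of Lemma C.6. That lemma gives
$$|u-2am|\le C_2,\qquad G=2R\big(1+O(\sqrt R+z)\big),\qquad a\dot a=amG+O(R).\tag{11}$$
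Since $\sqrt R\le1/u$, these combine to
$$a\dot a=Ru\,(1+\vartheta),\qquad|\vartheta|\le C(1/u+z).\tag{12}$$
Fix $\rho$ small and $\Lambda$ large, depending only on $(d,M,D,\gamma,\kappa)$, so that $|\vartheta|\le1/2$ and $G\ge R$ in this region. Because $a=0$ gives $\eta=1$, Lemma C.2 lets us also require that $R>\rho$ whenever $a=0$.

Apply Phase I with this $\rho$. It requires $\Delta w\ge C+\log B$, and it gives $t_1\le K$ and $a(t_1)\le C\sqrt B$. Since $R\le\rho$ from then on, $a(t)>0$ for all $t\ge t_1$.

Let $t_L=\inf\{t:R(t)\le\Lambda/L\}$. By Lemma C.2, $R(t_1)\ge e^{-2a(t_1)}/C-1/L$, so $t_L>t_1$ when $L\ge K$. On $[t_1,t_L]$, (12) applies and $\dot a>0$.

**Comparison of $a$ with $u$.** On this interval,
$$\dot u=\frac{\|\nabla R\|^2}R\ge\frac{\dot a^2}R=\frac{\dot a}a\,u\,(1+\vartheta).$$
Using $u\ge1$ and $\dot z=z\dot u/2$, we obtain
$$\frac{\dot a}a\le\frac{\dot u}u\,(1+2|\vartheta|)\le\frac{\dot u}u+C\frac{\dot u}{u^2}+C\dot z.$$
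The last two terms integrate to at most $C$, since $u\ge1$ and $z\le1$. Hence $a(t)\le Ca(t_1)u(t)\le C\sqrt B\,u(t)$. We substitute this into (12) for a lower bound on $\dot a$, and use $\|g\|\le CR$ from Lemma C.6 for an upper bound:
$$\frac R{C\sqrt B}\le\dot a\le CR\qquad\text{on }[t_1,t_L].\tag{13}$$

**Convergence of $R$.** By (13),
$$\frac d{dt}\frac1R\ge\frac{\dot a^2}{R^2}\ge\frac1{CB}.$$
So $t_L$ is finite, and $R(t)\le CB/(t-t_1)$ on $(t_1,t_L]$. After $t_L$ we have $R\le\Lambda/L$. This proves the bound on $R$ for $t>2t_1$. The bound on the output follows from Lemma C.2, since $a>0$. ∎

### A.3 Analysis for Phase III

**Proof Strategy.** Put $\beta=1-m$. We first show that $\beta$ becomes small, because otherwise $p_{S_0}$ would exceed one. We then show that $a\beta$ stays bounded.

*Proof of Theorem 3.4, Phase III.* We work on $[t_1,t_L]$, where $a$ is increasing and $G\ge R$. By Lemma C.3, Lemma C.6 and (13),
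$$\Big|\frac d{dt}\frac1{\delta_h}\Big|\le CaR\le C\sqrt B\,a\dot a.\tag{14}$$
Let $\beta_0$ and $K_1$ be as in Lemma C.8. If $K_1/a\le\beta\le\beta_0$, that lemma gives $\dot u\ge(a\beta)^2R/K$. Since $\dot a\le CR$, there is $K_2\ge K_1$ such that
$$\beta\le\beta_0\ \text{ and }\ a\beta\ge K_2\quad\Longrightarrow\quad\dot u\ge2\dot a.\tag{15}$$

**The Margin Approaches One.** While $\delta$ has stayed below $1/2$, Lemma C.3 gives $\|F_{S_0}-I\|_\infty\le C\delta$. By Lemma C.6, there is then a constant $C_3\ge1$ with
$$g(F_{S_0})\ge R\,(1-C_3\delta),\qquad g(F_{S_0})-g(s)\ge R\Big(\beta-\frac{C_3}a-C_3\delta\Big),\qquad\dot a\le C_3R.\tag{16}$$
Choose a constant $a_2$ that exceeds the bound $C\sqrt B$ on $a(t_1)$ and satisfies $a_2\beta_0\ge\max(4K_2,4C_2,16C_3)$. Then choose $a_3>a_2$ with
$$\frac{\beta_0\,(a_3^2-a_2^2)}{16\,C_3}>B+\frac{a_2^2}2.\tag{17}$$
Neither constant depends on $\Delta w$ or $L$.

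While $a\le a_3$, Lemma C.2 gives $R\ge e^{-2a_3}/C-1/L$. By (13), for $L\ge K$ the weight $a$ therefore reaches $a_3$ before $t_L$ and within time $K$. Up to that moment, (9) and (14) give
$$1/\delta\ge e^{\Delta w}/M-C\tau_*-C\sqrt B\,a_3^2.$$
For $\Delta w\ge K$ we thus have $C_3\delta\le\beta_0/16$ in this period. By (16), $\Phi$ remains nondecreasing, so $\frac{C_D}4\log p_{S_0}\ge-B-a_2^2/2$ when $a=a_2$.

Suppose that $\beta>\beta_0/4$ throughout the period in which $a\in[a_2,a_3]$. Then (6) and (16) give
$$\frac{C_D}4\,\frac d{dt}\log p_{S_0}=a\big(g(F_{S_0})-g(s)\big)\ge\frac{\beta_0}8\,aR\ge\frac{\beta_0}{8C_3}\,a\dot a.$$
By (17), this forces $\log p_{S_0}>0$ when $a=a_3$, which is impossible. Hence there is a time $t_2\le K$ with $a_2\le a(t_2)\le a_3$ and $\beta(t_2)\le\beta_0/4$.

**The Product $a\beta$ Stays Bounded.** Let $Y=2a-u$. By (11), $|Y-2a\beta|\le C_2$. Consider an interval $[t_2,t]\subseteq[t_2,t_L]$ on which $\beta\le\beta_0$. By (15), $\dot Y\le0$ on it whenever $Y\ge2K_2+C_2$. Therefore
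$$Y(t)\le\max\{Y(t_2),\,2K_2+C_2\}\le a(t_2)\beta_0/2+C_2,$$
and consequently
$$a(t)\beta(t)\le a(t_2)\beta_0/4+C_2\le a(t_2)\beta_0/2.$$
As $a$ is increasing, $\beta(t)\le\beta_0/2$. By continuity, $\beta$ never reaches $\beta_0$, and $a\beta\le a_3$ on all of $[t_2,t_L]$.

**Exact Rates.** On $[t_2,t_L]$ we now have $|u-2a|\le K$, so $R$ is within a factor $K$ of $e^{-2a}$. By (13),
$$1/K\le\frac d{dt}e^{2a}\le K.$$
Hence $t/K\le e^{2a}\le Kt$ for $2t_2+1\le t\le t_L$, which gives the claims about $a$ and $R$. Moreover, $\Lambda/L=R(t_L)\ge1/(K(1+t_L))$, so $t_L\ge L/K$. Finally, Lemma C.7 gives $\mathcal E\le CN\beta\le K/a\le K/\log t$ for $K\le t\le t_L$. ∎

## B Proofs of the Remaining Results

*Proof of Proposition 3.3.* The expectation that defines $\kappa$ is continuous in $\lambda$, which ranges over a compact set. It therefore suffices to fix $X$ and $\lambda$ and to show that
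$$b(\pi)=\sum_{Z\not\sim X}\lambda_Z\,\mu^\pi(Z)(\pi_Z-\pi_X)$$
is nonzero with positive probability.

On the connected open set of positive kernels, $\mu^\pi$ is the unique solution of a linear system whose coefficients are affine in $\pi$. So $b$ is real analytic there. It is nonzero at a kernel whose rows are all uniform except $\pi_X$. Its zero set is thus Lebesgue null, which proves the first claim.

For nondeterministic i.i.d. rows, choose a token $e$ and a threshold that the $e$-th entry of a row exceeds with probability in $(0,1)$. With positive probability, $\pi_X$ is the only row that exceeds it. On this event, the $e$-th entry of $b(\pi)$ is negative. ∎

*Proof of Corollary 3.5.* For every choice of $S_0$, we have $B=1+\log N\le1+D\log(H+1)$.

1. Phase II requires a gap $\Delta w\le C+\log\log(H+2)$. A given head has this gap at a given lag with probability at least $2^{1-M}\,\mathbb P(\mathcal N(0,\varsigma^2)\ge\Delta w)$, which is $H^{-o(1)}$ as $H\to\infty$. The probability that some parent has no such head is at most $n\exp(-H^{1-o(1)})$, and this is below $\zeta$ for $H\ge H_0$. No head has a positive gap at two lags, so the $n$ heads found are distinct.

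2. The lags $i_h$ are i.i.d. uniform on $[M]$. They miss a parent with probability at most $ne^{-H/M}\le\zeta/2$. The smallest gap among the heads is $\varsigma$ times an almost surely positive random variable whose law does not depend on $\varsigma$. For large $\varsigma$, it exceeds the required constant with probability at least $1-\zeta/2$. ∎

*Proof of Proposition 3.6.* For part 1 we use Le Cam's two-point method. Let $f$ be the density of the absolutely continuous part of $\mathcal P$. Put $\lambda^2=\gamma/(4L)$, and let $\pi'$ be obtained from $\pi$ by adding $\lambda(e_1-e_2)$ to every row.

Suppose that both kernels have all entries at least $\gamma$. By the chain rule and $\mathrm{KL}\le\chi^2$, the KL divergence between the two laws of $x_{1:L}$ is at most $2L\lambda^2/\gamma=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For every sequence,
$$\|\hat y-\pi_{\rm q}\|_1^2+\|\hat y-\pi'_{\rm q}\|_1^2\ge2\lambda^2.$$
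Hence $r(\pi)=\mathbb E[\|\hat y-\pi_{\rm q}\|_1^2\mid\pi]$ satisfies $r(\pi)+r(\pi')\ge\lambda^2$. Applying Pinsker's inequality again,
$$\mathbb E\,\mathrm{KL}(\pi_{\rm q}\|\hat y)\ge\frac12\int rf\ge\frac{\lambda^2}4\int\min\{f(\pi),f(\pi')\}\,d\pi.$$
Translation is continuous in $L^1$, so the last integral tends to $\int f>0$ as $L\to\infty$.

For part 2, $m\le1$ gives $\eta\ge L^{-1/8}$, and Lemma C.2 gives the first bound. If $\mathcal S^\star$ misses a parent, choose $Z\not\sim X$ that agree on $\mathcal S^\star$. Then
$$s(X,Z)\ge p_{\mathcal S^\star}\prod_{h\in\mathcal S^\star}(\sigma^h_h)^2\ge1-2/L.$$
So $m\le2/L$ and $\eta\ge1/2$, and Lemma C.2 gives $R\ge1/C$. ∎

*Verification of Example 3.7.* Under $\pi^\circ$, a stationary token is uniform by symmetry. Thus
$$\tilde I_{\chi^2}(T)=\sum_u\mu(Z_T=u)^2\;\mathbb E[x\mid Z_T=u]^2.$$
The correlations $r_j=\mathbb E[x_lx_{l-j}]$ satisfy $r_j=r_{j-1}/2+r_{|j-2|}/4$ for $j\ge1$. This gives $(r_1,r_2,r_3)=(2/3,\,7/12,\,11/24)$.

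The empty set has value $0$. A singleton $\{j\}$ has value $r_j^2/2$, which is largest at $j=1$, where it equals $2/9$. For a pair of lags at distance $j$, we have $\sum_u\mu(Z_T=u)^2=(1+r_j^2)/4\le13/36$ and $|\mathbb E[x\mid Z_T]|\le3/4$. Its value is at most $13/64<2/9$.

So $\{1\}$ is the strict maximizer. By continuity, this persists on a small ball around $\pi^\circ$, as do a uniform lower bound on the entries and a uniform spectral gap. The prior is nondegenerate by Proposition 3.3. ∎

## C Auxiliary Lemmas and Their Proofs

### C.1 Concentration of the Markov Chain

Define
$$\xi=\varepsilon+\max_Z\big(|\hat\mu(Z)-\mu^\pi(Z)|+\|\hat\pi_Z-\pi_Z\|_1\big)\le4.$$

**Lemma C.1.** *There is an event $\mathcal G$ on which $\hat\mu(Z)\ge\gamma^M/2$ and $\hat\pi_Z(e)\ge\gamma/2$ for all $Z$ and $e$, and such that*
$$\mathbb P(\mathcal G^c\mid\pi)\le Ce^{-L/C},\qquad\mathbb E[\xi^2\mathbf 1_{\mathcal G}\mid\pi]\le C/L.$$
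*Given $\pi$, the law of $X_{\rm q}$ gives mass at least $\gamma^M$ to each window and is within $Ce^{-L/C}$ of $\mu^\pi$ in total variation.*

*Proof.* Given $\pi$, the pairs $W_l=(X_l,x_l)$, $l>M$, form a Markov chain. Its transition operator $P$ has all $(M+1)$-step probabilities at least $\gamma^{M+1}$. By Doeblin's argument, after $j$ steps from any state the chain is within $Ce^{-j/C}$ of its stationary law $\mu^\pi(Z)\pi_Z(e)$. Any $M$ consecutive generated tokens take prescribed values with probability at least $\gamma^M$. This proves the claims about $X_{\rm q}$ and shows that $\mu^\pi(Z)\ge\gamma^M$.

Let $f$ be the indicator of a state minus its stationary mean. Then $\tilde f=\sum_{j\ge0}P^jf$ is bounded by $C$, and $f=\tilde f-P\tilde f$. Therefore
$$\sum_{l=M+1}^Lf(W_l)=\sum_{l=M+1}^L\big(\tilde f(W_{l+1})-P\tilde f(W_l)\big)+O(1),$$
and the sum on the right is a martingale with bounded increments. Let $\xi_0$ be the largest deviation of an empirical state frequency from its stationary value. Azuma's inequality and a union bound give $\mathbb P(\xi_0\ge x\mid\pi)\le Ce^{-Lx^2/C}$ for all $x>0$.

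Take $\mathcal G=\{\xi_0\le\gamma^{M+1}/(8d)\}$. On $\mathcal G$, $\hat\mu(Z)$ is within a factor $1\pm1/8$ of $\mu^\pi(Z)$, and each empirical conditional frequency is at least $7\gamma/9$. Smoothing preserves this lower bound because $\gamma\le1/d$. Finally, $\xi\le C(\xi_0+\varepsilon)$ on $\mathcal G$, and integrating the tail bound finishes the proof. ∎

We always have $\hat y\ge\varepsilon/(1+d\varepsilon)$ entrywise. Hence $\mathrm{KL}(\pi_{\rm q}\|\hat y)\le C\log L$ and $|\psi_Z|\le C\sqrt L$. An integrand bounded by $CL$ contributes at most $C/L^2$ on $\mathcal G^c$, and we use this without further comment.

On $\mathcal G$, for $a\ge0$, we have $\hat y\ge\gamma/2$ entrywise, and $\sum_Z\hat\mu(Z)\omega(X_{\rm q},Z)$ lies in $[\gamma^M/2,1]$. It follows that
$$\omega(X_{\rm q},Z)/C\le\alpha_Z\le C\,\omega(X_{\rm q},Z),\qquad1-\alpha_\sim\le C\eta,\qquad\|\hat y-\pi_{\rm q}\|\le C(\eta+\xi).\tag{18}$$
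By the second expression for $\psi_Z$ in §4.1, on $\mathcal G$ we also have
$$|\psi_Z|\le C(\eta+\xi)\ \text{ for all }Z,\qquad|\psi_Z|\le C(\eta+\xi)^2\ \text{ for }Z\sim X_{\rm q}.\tag{19}$$

**Lemma C.2 (Risk and Margin).** *Let $a\ge0$. Then*
$$R+\mathbb E\|y-\mathtt{GIH}_{\mathtt{pa}}\|_1^2\le C(\eta^2+1/L).$$
*Under Assumption 3.2(b), also $\eta^2\le C(R+1/L)$.*

*Proof.* On $\mathcal G$, (18) gives $\mathrm{KL}(\pi_{\rm q}\|\hat y)\le\chi^2(\pi_{\rm q}\|\hat y)\le C(\eta+\xi)^2$. Also $\|y-\hat y\|\le C\xi$. The estimator $\mathtt{GIH}_{\mathtt{pa}}$ is an average of the unsmoothed empirical laws of matching windows, so it is within $C\xi$ of $\pi_{\rm q}$. Taking expectations proves the first claim.

For the second, choose $X$ with $\max_{Z\not\sim X}\omega(X,Z)=\eta$, and put
$$b(\pi)=\sum_{Z\not\sim X}\omega(X,Z)\,\mu^\pi(Z)(\pi_Z-\pi_X).$$
The weights $\omega(X,Z)$ do not depend on $\pi$, and their sum over $Z\not\sim X$ is at least $\eta$. Hence $\mathbb E\|b\|^2\ge\kappa\eta^2$. On $\mathcal G\cap\{X_{\rm q}=X\}$,
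$$\|\hat y-\pi_X\|\ge\Big\|\sum_Z\omega(X,Z)\hat\mu(Z)(\hat\pi_Z-\pi_X)\Big\|\ge\|b(\pi)\|-C\xi,$$
so $\|\hat y-\pi_X\|^2\ge\|b(\pi)\|^2/2-C\xi^2$. Given $\pi$, this event has probability at least $\gamma^M/2$. Pinsker's inequality gives $R\ge\gamma^M\kappa\eta^2/8-C/L$. ∎

### C.2 Estimates on the Gradient

Let $F_S^\circ(X,Z)=\prod_{h\in S}\mathbf 1\{X(i_h)=Z(i_h)\}$ be the value of $F_S$ when its heads are made one-hot.

**Lemma C.3 (Heads).** *For every nonempty $S$, $\|F_S-F_S^\circ\|_\infty\le C\max_{h\in S}\delta_h$. Along the flow, $1/\delta_h$ is locally Lipschitz, and almost everywhere*
$$\Big|\frac d{dt}\frac1{\delta_h}\Big|\le C\,|a|\,\|g\|.$$

*Proof.* Since $\|v^h\|\ge d^{-1/2}$, in both models $k_h$ is a smooth function of $\sigma^h$ on the simplex, with first derivatives bounded by $C$. The $\ell_1$ distance from $\sigma^h$ to the vertex $i_h$ is $2\delta_h$. This proves the first claim.

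Every entry of the softmax Jacobian $\mathrm{diag}(\sigma^h)-\sigma^h(\sigma^h)^\top$ is at most $\delta_h$ in absolute value. Hence $|\partial s/\partial w_i^h|\le|\partial k_h/\partial w^h_i|\le C\delta_h$, and (6) gives $|\dot w_i^h|\le C|a|\|g\|\delta_h$. A second use of the Jacobian bound gives $|\dot\delta_h|\le C|a|\|g\|\delta_h^2$. ∎

**Lemma C.4 (Gradient Domination).** *Let $\delta$ be as in Appendix A. Suppose that $\{i_h:h\in S_0\}=\mathtt{pa}$, $a\ge0$ and $a\delta\le1$. Then*
$$g(F_{S_0})\ge R/C-C/L-C\delta.$$

*Proof.* In the normalized model, $s(X,X)=1$. In the plain model, $k_h(X,X)\ge(1-\delta)^2$, so $s(X,X)\ge1-2D\delta$. In both cases $\omega(X,X)\ge e^{-2D}$, and (18) gives $\alpha_\sim\ge1/C$ on $\mathcal G$.

Write $\chi^2=\chi^2(\pi_{\rm q}\|\hat y)$. By the Cauchy–Schwarz inequality, the last sum in (7) is at most $C\xi\sqrt{\chi^2}$ in absolute value on $\mathcal G$. By Young's inequality, the right side of (7) is then at least $\chi^2/C-C\xi^2$. Since $\chi^2\ge\mathrm{KL}$, we obtain $G\ge R/C-C/L$. Finally, $F_{S_0}^\circ=I$, so (5) and Lemma C.3 give $|g(F_{S_0})-G|\le C\delta$. ∎

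**Lemma C.5 (Small Attention Scale).** *If $0\le a\le1$, then $g(F_S)\ge-C(a+L^{-1/2})$ for every $S$.*

*Proof.* Let $\bar y=\sum_Z\mu^\pi(Z)\pi_Z$. On $\mathcal G$, we have $\alpha_Z=\mu^\pi(Z)+O(a+\xi)$ and $\hat y=\bar y+O(a+\xi)$. We substitute these and use Lemma C.1 to replace the law of $X_{\rm q}$ by $\mu^\pi$:
$$g(F_S)=\mathbb E_\pi\sum_{X,Z}\mu^\pi(X)\mu^\pi(Z)\,F_S(X,Z)\,\langle\pi_X-\bar y,\ \pi_Z-\bar y\rangle_{\bar y}+O(a+L^{-1/2}).$$
The kernel $F_S(X,Z)\langle\pi_X-\bar y,\pi_Z-\bar y\rangle_{\bar y}$ is an entrywise product of Gram matrices, so it is positive semidefinite. The double sum is therefore nonnegative. ∎

**Lemma C.6 (Gradient above the Noise Level).** *Under Assumption 3.2(b), there is a constant $1\le\Lambda_0\le C$ with the following property. If $a\ge0$ and $R\ge\Lambda_0/L$, then $\eta^2\ge1/L$, $R/C\le\eta^2\le CR$, and*
$$\|g\|\le CR,\qquad|G-2R|\le CR\big(\sqrt R+(LR)^{-1/2}\big),\qquad|a\,g(s)-amG|\le CR.$$

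*Proof.* The claims about $\eta$ follow from Lemma C.2 when $\Lambda_0$ is large. They imply $\mathbb E[(\eta+\xi)^2\mathbf 1_{\mathcal G}]\le CR$.

By (18) and (19), $\sum_Z\alpha_Z|\psi_Z|\le C(\eta+\xi)^2$ on $\mathcal G$. This proves the first bound.

On $\mathcal G$, a Taylor expansion gives $\chi^2(\pi_{\rm q}\|\hat y)=2\,\mathrm{KL}(\pi_{\rm q}\|\hat y)+O((\eta+\xi)^3)$. By (18) and $\xi\le4$, the right side of (7) equals
$$2\,\mathrm{KL}(\pi_{\rm q}\|\hat y)+O(\eta^3+\eta\xi+\xi^2).$$
Hence $|G-2R|\le C(\eta^3+\eta L^{-1/2}+1/L)$, which gives the second bound.

For the third, (5) allows us to add to $as-amI$ any quantity that does not depend on $Z$. Writing $\omega_Z=\omega(X_{\rm q},Z)$, we get
$$a\,g(s)-amG=\mathbb E\Big[\sum_{Z\sim X_{\rm q}}\alpha_Z\psi_Z\log\omega_Z+\sum_{Z\not\sim X_{\rm q}}\alpha_Z\psi_Z\log\frac{\omega_Z}\eta\Big].$$
On $\mathcal G$ we have $\alpha_Z\le C\omega_Z$. Also $\omega_Z|\log\omega_Z|\le1$, and $\omega_Z|\log(\omega_Z/\eta)|\le\eta$ when $\omega_Z\le\eta$. By (19), the integrand is $O((\eta+\xi)^2)$ on $\mathcal G$.

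On $\mathcal G^c$, we use (5) to write the same integrand as
$$\sum_{Z:\,\hat\mu(Z)>0}\alpha_Z\psi_Z\Big(\log\frac{\alpha_Z}{\hat\mu(Z)}-am\,I(X_{\rm q},Z)\Big).$$
Here $\hat\mu(Z)\ge1/L$, and $am\le\frac12\log L$ because $\eta^2\ge1/L$. The integrand is thus $O(\sqrt L\log L)$, and $\mathcal G^c$ contributes at most $C/L^2\le CR$. ∎

### C.3 Geometry of the Margin

In this subsection the model is plain and $\beta=1-m$. Since $0\le s\le1$, the definition of $m$ gives
$$\max_Zs(X,Z)\ge1-\beta\ \text{ for all }X,\qquad s(X,Z)\le\beta\ \text{ for all }Z\not\sim X.\tag{20}$$

**Lemma C.7.** *For every $S$, $p_S\,\mathrm{err}(S)\le C\beta$.*

*Proof.* Suppose first that $S$ misses a parent $i$. Then $\sigma^h_i\le1/2$ for every $h\in S$. Let $X$ be a constant window, and let $Z$ differ from $X$ only at lag $i$. Then $k_h(X,Z)=1-\sigma_i^h\ge1/2$ for $h\in S$. By (20), $2^{-D}p_S\le s(X,Z)\le\beta$.

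Now suppose that $S$ covers the parents, and let $h\in S$. Let $X$ have token $e_1$ at lag $i_h$ and $e_2$ elsewhere. Since $\delta_h\le1-1/M$, every $Z$ satisfies
$$k_h(X,Z)\le\max(1-\delta_h,\delta_h)\le1-\delta_h/M.$$
Thus $\max_Zs(X,Z)\le1-p_S\delta_h/M$, and (20) gives $p_S\delta_h\le M\beta$. ∎

**Lemma C.8 (A Sharpening Direction).** *Under Assumption 3.2(b), there are $\beta_0\in(0,1/2]$ and $K_1\ge1$, depending only on $(d,M,D,\gamma,\kappa,H)$, with the following property. If $a>0$, $R\ge\Lambda_0/L$, $G\ge R$ and $K_1/a\le\beta\le\beta_0$, then*
$$\|\nabla R\|\ge a\beta R/K.$$

*Proof.* We construct a direction that sharpens the important heads and shrinks the unimportant FFN weights.

**Heavy and Light Sets.** Let $0<b\le1/(2N)$ be a constant to be fixed below. One of the $N+1$ intervals $(b^{j+1},b^j]$, $1\le j\le N+1$, contains no $p_S$. Let $\theta\ge b^{N+1}$ be its right endpoint. Call $S$ *heavy* if $p_S>\theta$, and *light* otherwise. The light sets have total weight $P\le Nb\theta\le1/2$.

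By Lemma C.7, a heavy set has $\mathrm{err}(S)\le C\beta/\theta$. For small $\beta_0$ this is less than one. So every heavy set covers the parents, and its heads have $\delta_h\le C\beta/\theta$. Define
$$s^\circ=\frac1{1-P}\sum_{S\text{ heavy}}p_SF_S^\circ.$$

**The Direction.** A prime denotes the derivative along the following vector $V$ in parameter space.

- For each head $h$ that belongs to a heavy set, let $(w^h_{i_h})'=1/\sigma^h_{i_h}$. Then $(\sigma^h)'$ is the vector from $\sigma^h$ to the vertex $i_h$ of the simplex.
- For light $S$, let $c_S'=-c_S/2$. For heavy $S$, let $c_S'=c_SP/(2(1-P))$.
- All other coordinates of $V$ are zero.

Then $\|V\|^2\le HM^2+C_D$ and $C_D'=0$. Moreover, $p_S'=-p_S$ for light sets and $p_S'=p_SP/(1-P)$ for heavy sets.

Each $F_S$ is a polynomial in $(\sigma^h)_{h\in S}$ whose first and second derivatives are bounded by $C$. For heavy $S$, Taylor's theorem gives $F_S'=F_S^\circ-F_S+O(\beta^2/\theta^2)$ and $F_S=F_S^\circ+O(\beta/\theta)$. For light $S$ we have $F_S'=O(\beta/\theta)$, since only heads of heavy sets move. Summing $p_S'F_S+p_SF_S'$ over $S$ and using $P/\theta\le Nb$, we obtain
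$$s'=s^\circ-s+O\big(\beta^2/\theta^2+Nb\beta\big)\tag{21}$$
uniformly over pairs of windows.

**Comparison of $s^\circ$ with $I$.** Heavy sets cover the parents, so $s^\circ$ vanishes on non-matching pairs. Suppose $s^\circ(X,Z)\ne I(X,Z)$. Then $Z\sim X$, and $F_S^\circ(X,Z)=0$ for some heavy $S$. For small $\beta_0$, this gives $F_S(X,Z)\le1/2$ and hence $s(X,Z)\le1-\theta/2$. If also $\beta_0\le\theta/4$, then (20) gives $\omega(X,Z)\le e^{-a\theta/4}$. By (18) and (19),
$$|g(s^\circ)-G|\le CRe^{-a\theta/4}+C/L^2\le\frac{CR}{a\theta}.\tag{22}$$
The last step uses $R\ge1/L$ and $a\le2am\le\log L$.

**Conclusion.** By Lemma C.6, $G-g(s)\ge\beta G-CR/a\ge\beta R-CR/a$. Together with (21), (22) and $\|g\|\le CR$, this gives
$$g(s')\ge\beta R\Big(1-CNb-\frac{C\beta}{\theta^2}-\frac C{a\beta\theta}\Big).$$
First fix $b$ so that $CNb\le1/6$. Next fix $\beta_0$ so that $C\beta_0/\theta^2\le1/6$, and so that the earlier requirements on $\beta_0$ hold, for every $\theta\ge b^{N+1}$. Finally set $K_1=6Cb^{-N-1}$. Then $g(s')\ge\beta R/2$. The derivative of $R$ along $V$ is $-a\,g(s')$, so $\|\nabla R\|\ge a\beta R/(2\|V\|)$. ∎
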